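# Exact Minimal Density of the Random Regular Hyper Vertex Cover Problem for All but Finitely Many Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest set of vertices meeting every hyperedge of a random $L$-regular, $K$-uniform hypergraph. Mézard and Tarzia predicted its density with the cavity method. We prove that their one-step replica symmetry breaking formula is exact for all but finitely many pairs $(K,L)$ with $K\ge3$, $L\ge 2$. For large $K$ this covers every $L$, on both sides of the transition at $L\simeq\ln K$. For the same pairs we determine, in the configuration model, the exponential rate of the probability of having a cover of any given density above $1/K$. Below the typical minimal density, this rate is the negative branch of the cavity complexity. The finite exceptional set is not made explicit.

## I. Introduction and motivation

Hyper vertex cover (HVC), or hitting set, is a basic NP-hard problem. There are $N$ variables and $M$ tests, each test involves $K$ variables, and one must activate as few variables as possible so that every test contains an active one. It arises, for instance, when decoding group tests.

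Mézard and Tarzia [1] applied the cavity method [2] to random instances in which every variable lies in $L$ tests. They found three regions in the $(K,L)$ plane. In the replica symmetric (RS) region the minimal density is $1/K$. In a second region it is given by a one-step replica symmetry breaking (1RSB) formula. In the third that formula is unstable.

To our knowledge, exact values for $K\ge 3$ have been proved only in the RS region. There the question is the existence of an exact cover, whose threshold is known [3,4]. Beyond it, Bennett and Frieze [5] obtained the leading asymptotics as $L\to\infty$ with $K$ fixed. General variational formulas now exist for several classes of diluted models [6], but they do not say when one step of symmetry breaking suffices.

The graph case $K=2$ is better understood. Ding, Sly and Sun [7] proved the 1RSB formula for large $L$. Csóka and Harangi [8] extended it to all $L\ge20$, as conjectured in [9], and it fails for $3\le L\le19$ [10].

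We prove two results. First, the prediction of [1] is exact outside a finite set of pairs $(K,L)$. This includes degrees just above the exact cover threshold, where almost every test is covered exactly once and the constraints are far from weak. That regime has no analogue for graphs of large degree. Second, the negative part of the complexity curve is a large deviation rate. A link between negative complexities and atypical graphs was proposed by Rivoire [11].

Several ideas are borrowed. The lower bound uses interpolation [12]. The upper bound counts a hypergraph version of the frozen configurations of [7], discards those with large clusters as in [13], and combines the second moment with concentration as in [14]. Second moments are expressed through relative entropies in [8,15] as well. The main work here is to control the second moment uniformly in both degrees, using a single small parameter.

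Section II states the results and Sec. III proves the lower bound. Section IV introduces frozen configurations. Sections V and VI treat pairs of covers and pairs of frozen configurations. Section VII completes the proofs, and Sec. VIII discusses what remains open.

## II. Hyper vertex cover: definitions and results

Fix $K\ge3$ and $L\ge2$. Let $N\to\infty$ through multiples of $K$, and put $M=NL/K$. Each variable has $L$ sockets and each test has $K$ sockets. The edges of the factor graph form a uniform matching between the two sets of sockets. This is the configuration model. A *cover* is a set of variables meeting every test. The least size of a cover is $A_{\min}\ge N/K$.

For $0<w\le1$ and $0\le q\le1$ define
$$\Phi(w,q)=\ln\left[w+(1-w)(1-q^{K-1})^L\right]-L\left(1-\tfrac1K\right)\ln\left[1-(1-w)q^K\right].$$
With $w=e^{-y}$ and $u_0=1-q^{K-1}$, this is the 1RSB potential $-y\phi$ of [1]. (We have re-evaluated it from the general 1RSB expressions there, since the zero-temperature forms in the preprint contain misprints.) Set
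$$\rho_{cov}=\sup_{w<1,\;q}\frac{\Phi(w,q)}{\ln w},\qquad \Lambda(x)=\inf_{w,q}\,[\Phi(w,q)-x\ln w],\qquad L_*=1+\frac{\ln K}{(K-1)\ln\frac K{K-1}} .$$
The number $L_*$ is never an integer. The function $\Lambda$ is concave and nonpositive, and it vanishes exactly for $x\ge\rho_{cov}$.

**Theorem 1.** *For all but finitely many pairs $(K,L)$ with $K\ge3$ and $L\ge2$, the ratio $A_{\min}/N$ converges in probability to $\rho_{cov}$. The limit equals $1/K$ if $L<L_*$ and exceeds $1/K$ if $L>L_*$.*

**Theorem 2.** *For the same pairs and every $x>1/K$, in the configuration model,*
$$\lim_{N\to\infty}\frac1N\ln\mathbb P(A_{\min}\le xN)=\Lambda(x).$$

The configuration model is simple with probability bounded away from zero. Hence Theorem 1 also holds for uniformly random simple factor graphs and hypergraphs.

Besides standard facts on entropy and concentration, we use one published result, due to Moore [3]: *if $K\ge3$ and $L<L_*$, then with probability tending to one some set of variables meets every test exactly once.*

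We write $H(\cdot)$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. We shall often use
$$D(P\|Q)\ge \mathbb E_P\ln g-\ln\mathbb E_Q\,g\qquad(g\ge0).\tag{1}$$

## III. Cavity approach and lower bound on the density

**Proposition 3.** *For all $K,L,w,q$ one has $\ln\mathbb E\,w^{A_{\min}}\le N\Phi(w,q)+o(N)$. Consequently*
$$\limsup_N N^{-1}\ln\mathbb P(A_{\min}\le xN)\le\Lambda(x).$$

*Proof.* Put $p=q^{K-1}$ and $\bar w=1-w$. A *field* occupies one variable socket and, independently with probability $p$, forces that variable into the cover. Let $\phi(j,k)=\ln\mathbb E\,w^{A_{\min}}$ for the system with $j$ tests and $k$ fields on uniformly chosen distinct sockets. Put $\phi=0$ if $Kj+k>NL$. Always $|\phi|\le N\ln(1/w)$.

Suppose that a positive fraction of the sockets is vacant. Let $X$ be the fraction of vacant sockets whose variable belongs to no minimum cover. A new constraint raises $A_{\min}$ by one if all its variables are of this kind, and otherwise leaves it unchanged. Let $\bar x$ be the mean of $X$ under the law tilted by $w^{A_{\min}}$. By Jensen's inequality,
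$$\phi(j+1,k)-\phi(j,k)\le\ln(1-\bar w\bar x^K)+O(1/N),$$
while $\phi(j,k+1)-\phi(j,k)=\ln(1-\bar wp\bar x)$. Expand the logarithms and use $\bar x^{Kn}-K\bar x^np^n+(K-1)q^{Kn}\ge0$ for each $n\ge1$. This gives
$$\ln(1-\bar w\bar x^K)-K\ln(1-\bar wp\bar x)\le-(K-1)\ln(1-\bar wq^K).$$

Take $j,k$ independent and Poisson, with means $\tau M'$ and $(1-\tau)KM'$, where $M'=(1-\epsilon)M$. Except with exponentially small probability, at least $\epsilon NL/2$ sockets are vacant. Hence
$$\frac{d}{d\tau}\mathbb E\phi\le-M(K-1)\ln(1-\bar wq^K)+O(1).$$
At $\tau=1$, monotonicity in $j$ gives $\mathbb E\phi\ge\phi(M,0)-o(N)$. At $\tau=0$,
$$\mathbb E\phi\le\phi(0,NL)+O(\epsilon N)=N\ln[w+\bar w(1-p)^L]+O(\epsilon N).$$
Integrate and let $\epsilon\to0$. The second claim is Markov's inequality. ∎

## IV. 1RSB approach: frozen configurations

### A. Definition and complexity

A *frozen configuration* colours each edge $\mathsf z,\mathsf r,\mathsf b$ or $\mathsf m$. Each variable must be of one of three kinds:

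- a *zero*, with all edges $\mathsf z$;
- *free*, with one edge $\mathsf m$ and the others $\mathsf b$;
- *frozen*, with at least two edges $\mathsf r$ and the others $\mathsf b$.

Each test must also be of one of three kinds:

- *matched*, with all edges $\mathsf m$;
- *private*, with one edge $\mathsf r$ and the others $\mathsf z$;
- *shared*, with at least two edges $\mathsf b$ and the others $\mathsf z$.

The *weight* is the number of frozen variables plus the number of matched tests. The *support* is the set of nonzero variables. The *spin* $s$ of an edge is $0$ for the colour $\mathsf z$ and $1$ otherwise.

For $0<q<1$ put
$$p=q^{K-1},\qquad u=1-p,\qquad t=q^K,\qquad w=\frac{(1-q)u^{L-1}}{q(1-u^{L-1})}.$$
The last relation is the survey propagation equation of [1], solved for $w$.

Define a law $\nu_V$ on the colours around a variable as follows. Mark each edge independently with probability $p$, and reweight by $w$ if some edge is marked. No mark gives a zero. A single mark is the $\mathsf m$-edge of a free variable. Several marks are the $\mathsf r$-edges of a frozen variable.

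For the law $\nu_T$ around a test, mark each edge with probability $1-q$, and reweight by $w$ if none is marked. No mark gives a matched test. Otherwise the marks are the nonzero edges of a private or shared test.

By the choice of $w$, both laws have the same edge marginal $\pi_0$, given by
$$\pi_0(\mathsf z):\pi_0(\mathsf b):\pi_0(\mathsf r):\pi_0(\mathsf m)=qu:(1-q)u:(1-q)p:wqp .$$
Write $\pi_m=\pi_0(\mathsf m)$. The weight density and the complexity are
$$\rho_{fr}=1-\pi_0(\mathsf z)-L(1-\tfrac1K)\pi_m,\qquad \Sigma=H(\nu_V)+\tfrac LKH(\nu_T)-LH(\pi_0).$$
When the three laws are inserted in $\Sigma$, the logarithms of the marking probabilities cancel. What remains is
$$\Sigma=\Phi(w,q)-\rho_{fr}\ln w.\tag{2}$$

### B. The small parameter

Let $\nu$ be the law of $K$ independent Bernoulli$(1-q)$ spins conditioned not to vanish all together. This is the spin law of an unmatched test. Put
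$$\rho=\frac{1-q}{1-t}\ge\frac1K,\qquad\alpha=1-\rho=q(1-p\rho),\qquad\omega=\rho\alpha,\qquad H_0=-\rho\ln\rho-\alpha\ln\alpha .$$
The entropy cost of covering a test is
$$C=KH_0-H(\nu)=(K\rho-1)\ln(1-t)-K\alpha\ln(1-p\rho).\tag{3}$$
It equals $D(\nu\|\mathrm{Ber}(\rho)^{\otimes K})$, so $C\ge\alpha^K$. Also $H_0\ge\omega\ln(1/\omega)$. Finally put
$$R=\frac{LC}{KH_0},\qquad\theta=u^L,\qquad\ell=\frac{Lp}u,\qquad\eta=10^{-4},\qquad\epsilon_0=10^{-3}.$$
We call $q$ *admissible* if $R\ge1-\eta$.

Our aim is to prove statements valid for all admissible $q$, for all but finitely many $(K,L)$. By contradiction, it suffices to prove them along a subsequence of any sequence of admissible triples with $K+L\to\infty$. **Through Sec. VI, asymptotic notation refers to such a sequence**, unless it explicitly involves $N$. The size $N$ is taken large after the triple is fixed. We pass to subsequences freely, and $c>0$ denotes a constant that may depend on the sequence.

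We may assume that one of three cases holds:

- (A) $t\to0$;
- (B) $K\to\infty$ and $t\to e^{-\lambda}$ with $0\le\lambda<\infty$;
- (C) $K$ is constant, $t$ has a positive limit, and $L\to\infty$.

**Lemma 4.**

*(i) $Lp\to\infty$, eventually $Lp\ge\frac12\ln(1/\omega)$, and $K\rho+\ln(1/p)=O(Lp)$.*

*(ii) $\theta\ell^j/\omega^2\to0$ for every fixed $j$.*

*(iii) If $R$ is bounded, then $LKt^2\rho^2/\alpha^2\to0$.*

*Proof. Case A.* We have $K\rho\le\ln(1/t)/(1-t)$ and $p\le t^{2/3}$, so $K\rho p\to0$. Then (3) and the formula for $\alpha$ give
$$C\sim t\sim\alpha^K,\qquad K^2\rho^2\alpha^{K-2}=O(t^{1/3}\ln^2t)\to0.\tag{4}$$
Since $\alpha^K\to0$, either $K\rho\to\infty$ or $\alpha\to0$. In both cases $K\rho\ge3-o(1)$. Admissibility gives
$$Lp\ge(1-\eta-o(1))\frac{KH_0}\alpha,\qquad \frac{KH_0}{\alpha}\ge\max\left\{K\rho\ln\frac1\omega,\ K\ln\frac1\alpha\right\}.$$
This proves (i), and shows that eventually $Lp\ge2.9\ln(1/\omega)$. Claim (ii) follows from $\theta\le e^{-Lp}$ and $\ell\sim Lp$. The expression in (iii) equals $RH_0K^2t^2\rho^2/(\alpha^2C)$, which tends to zero by (4).

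*Case B.* Let $p_*=e^{-\lambda}$, $u_*=1-p_*$ and $\mu=\lambda/u_*$, with $\mu=1$ if $\lambda=0$. Then $K\rho\to\mu$, $KH_0\sim\mu\ln K$ and $\ln(1/\omega)\sim\ln K$. By (3),
$$C\to C_*=\mu p_*+(\mu-1)\ln u_*>0.$$
For $\lambda=0$ this means $C_*=1$, because then $K\rho-1=O(1-t)$.

The inequality $\ln(1/x)\ge2(1-x)/(1+x)$ on $(0,1]$ gives $1-1/\mu\ge u_*/2$ and $\ln(1/u_*)\ge2p_*/(1+u_*)$. Hence $C_*\le\mu p_*/(1+u_*)$. Since $L\ge(1-\eta-o(1))(\mu/C_*)\ln K$, claim (i) follows.

Also $C_*\le p_*$, since $\ln u_*\le-p_*$. Therefore
$$\frac{\mu\ln(1/u_*)}{C_*}\ge\max\left\{\mu,\ \frac{1+u_*}{1-u_*}\ln\frac1{u_*}\right\}\ge2.001 .$$
Indeed, if $u_*\ge0.9$ the first entry exceeds $2.5$. Otherwise the second is at least $2+2v^2/3$, where $v=(1-u_*)/(1+u_*)\ge1/19$. As $2.001(1-\eta)>2$, we obtain $\theta^{1-c}\le\omega^2$. Moreover $\theta^c\ell^j\le u^{cL-j}L^j\to0$, which proves (ii). Claim (iii) follows from $H_0\to0$.

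*Case C.* Here $\omega$, $p$ and $C$ are bounded below. So (i) and (ii) are immediate, and $R\to\infty$. ∎

We write $a\lesssim b$ if $a\le O(\ell^j)\,b$ for some fixed $j$. Thus $K\rho\lesssim1$ and $1/u\lesssim1$, and any nonnegative quantity $\lesssim\sqrt\theta/\omega$ tends to zero. In particular $w\lesssim\theta/\omega$, so eventually $w<1$.

Let $\nu^1$ be $\nu_V$ conditioned on spin one. Its edge marginal $\beta$ is given by
$$L\beta_{\mathsf m}=\frac{\ell\theta}{1-\theta},\qquad\beta_{\mathsf r}=p(1-\beta_{\mathsf m}),\qquad\beta_{\mathsf b}=u(1-\beta_{\mathsf m}).$$
Put $\bar\alpha=\pi_0(\mathsf z)=(1-\pi_m)\alpha$ and $\bar\rho=1-\bar\alpha$. Then $\pi_m=\bar\rho\beta_{\mathsf m}$, so $\bar\rho\sim\rho$ and $\bar\alpha\sim\alpha$. Since $\pi_m\ge\rho p\theta$ and $\ln(1/\theta)\le\ell$, Lemma 4 gives
$$\rho\theta\le L\pi_m\lesssim\rho\theta,\qquad L\pi_m\ln(1/\pi_m)\lesssim\theta.\tag{5}$$

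Let $\tilde\nu$ be obtained from $\nu_V$ by replacing $\nu^1$ with $\beta^{\otimes L}$. The logarithm of $\nu^1/\beta^{\otimes L}$ is $O(\ell\theta)$ at a frozen variable. It is $O(\ell)$ at a free variable, an event of probability $L\beta_{\mathsf m}$. Thus
$$D(\nu_V\|\tilde\nu)\lesssim\theta.\tag{6}$$
Writing $H(x)$ for binary entropy, we have
$$H(\nu_V)=LH(\pi_0)-(L-1)H(\bar\rho)-D(\nu_V\|\tilde\nu),\qquad H(\nu_T)=(1-\pi_m)H(\nu)+H(\pi_m).$$
Together with (5) and (6), these give
$$|\Sigma-H_0(1-R)|\lesssim\theta,\qquad\text{so that}\qquad \Sigma=H_0(1-R+o(1)).\tag{7}$$

### C. Rigidity

We count only configurations with one fixed *profile*. That is, we prescribe the numbers of variables and tests of each type, within a distance bounded in $N$ of those given by $\nu_V$ and $\nu_T$.

Such a profile exists. Round the numbers of matched tests and of frozen variables of each type. These determine the numbers of free variables and private tests. Then adjust the types of boundedly many shared tests to balance the $\mathsf b$-sockets, which is possible as $K\ge3$.

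By Stirling's formula, the expected number of these configurations is $e^{N\Sigma+o(N)}$. Given a colouring of the sockets, the compatible graphs are obtained by matching each colour uniformly. We call this the *planted law*.

A *block* is a matched test together with its $K$ free variables. A *link* is a shared test all of whose $\mathsf b$-edges lead to free variables. A configuration is *good* if both of the following hold.

- (G1) The bipartite multigraph of blocks and links is a forest.
- (G2) If $A$ is a set of frozen variables with $1\le|A|\le2\epsilon_0\alpha N/K$, then no set of at most $|A|$ zeros meets all the private tests of $A$.

**Lemma 5.** *Eventually along the sequence, and for large $N$, a configuration is good with planted probability at least $1/2$.*

*Proof.* We begin with (G1). Let $n_b$ count the $\mathsf b$-sockets of variables, and $n_f$ those of free variables. Put $\varphi=2n_f/n_b\lesssim\theta$, and let $M_k$ count the shared tests with $k$ edges $\mathsf b$.

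To specify a cycle with $j$ blocks, choose the blocks and links, an ordered pair of sockets on each, and free partners for the remaining $\mathsf b$-sockets of the links. At most $n_f$ edges are prescribed, so each costs a factor at most $2/n_b$. The expected number of such cycles is at most the $j$th power of
$$\frac{8KLn_f}{n_b^2}\sum_kM_kk(k-1)\varphi^{k-2}=O\!\left(KL\varphi\,\frac{K\rho\,(q+\rho\varphi)^{K-2}}u\right)=O\!\left(\frac{\ell\varphi K^2\rho}\alpha\right)\lesssim\frac\theta\omega .$$
Here we used $K\rho\varphi/q\to0$. The sum over $j\ge1$ tends to zero.

For (G2), let $n_0$ count the zeros, and let $d_i\ge2$ count the private tests of the frozen variable $i$. Fix $A$ and a set of zeros, both of size $a$, and put $x=Ka/n_0\le3\epsilon_0$. These zeros meet all private tests of $A$ with probability at most $\prod_{i\in A}x^{d_i}$. The profile gives
$$\sum_ix^{d_i}\le2\rho N\sum_{d\ge2}\binom Ld(px)^du^{L-d}\le\rho N(Lpx)^2(u+px)^{L-2}.$$
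So the union bound $\binom{n_0}a(\sum_ix^{d_i})^a/a!$ is at most the $a$th power of
$$O\!\left((Lp)^2K^2\rho/\alpha\right)(u+3\epsilon_0p)^{L-2}=O\!\left((Lp)^4/\omega\right)(u+3\epsilon_0p)^{L-2}.$$
If $u\ge1/40$, then $u+3\epsilon_0p\le ue^{0.12p}\le u^{0.88}$, and this expression tends to zero by Lemma 4(ii). Otherwise $u+3\epsilon_0p<e^{-3}$, and it tends to zero because $1/\omega\le e^{2L}$. Now sum over $a\ge1$. ∎

**Lemma 6.** *A good configuration yields a cover whose size is its weight. Eventually along the sequence, and for large $N$, the supports $U,U'$ of two distinct good configurations satisfy $|U'\setminus U|>\epsilon_0\alpha N/K$.*

*Proof.* Root each tree of (G1) at a block. Every link has a child block. In one such child, select the variable adjacent to the link. In each remaining block select any one variable. Together with the frozen variables, these form a cover $S\subseteq U$ of the required size. The roots and their selected variables are arbitrary, so every variable of $U$ lies in some such $S$.

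Suppose that $|U'\setminus U|\le\epsilon_0\alpha N/K$. Let $A$ be the set of frozen variables of the second configuration missed by $S$, and let $B=S\setminus U'$. By (5) there are fewer than $\epsilon_0\alpha N/K$ free variables, so $|A|\le2\epsilon_0\alpha N/K$. The cover $S$ meets every block of the second configuration, and the two weights agree. Hence $|B|\le|A|$. But $B$ meets every private test of $A$, so (G2) forces $A=B=\emptyset$. Thus $U\subseteq U'$, and $U=U'$ because the sizes agree.

The support determines the $\mathsf z$-edges, then the $\mathsf r$-edges, and then the free variables. If the two sets of $\mathsf m$-edges differed, their symmetric difference would have minimum degree at least two. It would then contain a cycle through free variables and tests without frozen variables, contradicting (G1). ∎

## V. Pairs of ordinary covers

Let $(\mathbf s,\mathbf s')$ be a coupling of $\nu$ with itself that is exchangeable under simultaneous permutations of the coordinates. Let $\xi$ be the correlation coefficient of $(s_1,s_1')$. In terms of mutual information, put
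$$I=I(s_1;s_1'),\qquad \Delta=KI-I(\mathbf s;\mathbf s').$$

**Lemma 7.** *Assume $(1-\xi)K\rho\ge\epsilon_0/2$. In cases A and B, $\Delta/C\le(1-c)I/H_0$. In case C, $\Delta/C\le1-c$.*

We may assume $\xi\to\xi_*$. We first bound $I$ and $\Delta$, and then take the cases in turn.

### A. Two general estimates

Write $I$ as a sum of four nonnegative terms $k(x,y)=x\ln(x/y)-x+y$. Keep the term in which both spins take their rarer value, whose probability is $\varrho=\min(\rho,\alpha)$. Using $k(x,y)\ge(x-y)^2/(2\max(x,y))$ for the first bound, we get
$$I\ge\frac{\xi^2\omega}{8(\omega+|\xi|)},\qquad I\ge\xi\varrho\ln\frac\xi{e\varrho}\quad(\xi>0).\tag{8}$$

Suppose $\omega\to0$. Then $\xi\ge-4\omega$, and (8) gives $\liminf I/H_0\ge\xi_*$. If also $\xi_*=0$, then $\xi^2=o(I/H_0)$: use the first bound for $|\xi|\le\sqrt\omega$ and the second otherwise. Whether or not $\omega\to0$, it follows that $I/H_0\ge c\xi^2$, and that $I/H_0\to1$ if $\xi_*=1$.

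Next let $e_0(s)=(1-s)/\alpha-1$. The density of $(s_1,s_1')$ relative to the product of its marginals is $1+\xi(\alpha/\rho)e_0(s)e_0(s')$. Direct calculation gives
$$\mathbb E_\nu\prod_{i\le j}e_0(s_i)=\left(\frac\rho\alpha\right)^j\frac{t^j-t}{1-t}.\tag{9}$$
Apply (1) with the product of this density over the $K$ coordinates. We obtain
$$\Delta\le\chi(\xi\rho/\alpha),\qquad\chi(v)=\sum_{j\ge2}\binom Kjv^j\left(\frac{t-t^j}{1-t}\right)^2.\tag{10}$$
Moreover
$$\chi(v)\le O(K^2t^2v^2)\quad\text{if }K|v|\le1,\text{ or if }t\le\tfrac12\text{ and }-1\le v\le0.\tag{11}$$
In the first situation this holds for $|\chi|$, since $(t-t^j)/(1-t)\le(j-1)t$. In the second, differentiate twice the identity
$$(1-t)^2(1+\chi(v))=(1+vt^2)^K-2t(1+vt)^K+t^2(1+v)^K.$$

### B. Cases A and C

Consider case A. If $\xi\le0$, then (4) and (11) give $\Delta/C\le o(\xi^2)$, which suffices. If $\xi>0$, then (4) and (10) give
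$$\Delta/C\le(1+o(1))G,\qquad G=\sum_{j\ge2}\binom Kj(\xi\rho)^j\alpha^{K-j}\le\min\{\xi^2,e^{-(1-\xi)K\rho}\}.$$
There are three possibilities.

- If $\xi_*=0$, then $G\le\xi^2(K^2\rho^2\alpha^{K-2}+\xi)=o(\xi^2)$.
- If $\xi_*=1$, then $G\le e^{-\epsilon_0/2}$, while $I/H_0\to1$.
- If $0<\xi_*<1$, then either $K\rho\to\infty$ and $G\to0$, or $\alpha\to0$ and $\limsup G\le\xi_*^2<\xi_*\le\liminf I/H_0$.

In case C, use $C-\Delta=KH(s_1|s_1')-H(\mathbf s|\mathbf s')\ge0$. If this tended to zero, then in a limiting coupling the $s_i$ would be independent given $\mathbf s'$, each with a law depending only on $s_i'$. By hypothesis $\mathbb P(s_i=0|s_i'=1)>0$ in the limit. If $\lim q<1$, the all-one vector $\mathbf s'$ has positive probability. If $\lim q=1$, then $\rho\to1/K<1/2$, so $\mathbb P(s_i=0|s_i'=0)>0$ too. Either way $\mathbf s=0$ would have positive probability, which is impossible.

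### C. Case B: the Poisson limit

Here $\xi_*=1$ is excluded by hypothesis. If $\xi_*=0$, then (11) gives $\Delta/C\le O(\xi^2)=o(I/H_0)$. So let $0<\xi_*<1$. It suffices to show that $\limsup\Delta<\xi_*C_*$.

Let $P$ be the coupling and $P_1$ its single-site law. Then $\Delta=2C-D(P\|P_1^{\otimes K})$. For any positive law $Q$ on $\{0,1\}^2$,
$$D(P\|P_1^{\otimes K})=D(P\|Q^{\otimes K})-KD(P_1\|Q)\ge-\ln Q^{\otimes K}(\mathbf s\ne0,\mathbf s'\ne0)-KD(P_1\|Q).$$
Take $Q_{11}=a/K$ and $Q_{10}=Q_{01}=b/K$. This gives $\limsup\Delta\le2C_*-J(\xi_*)$, where
$$J(\xi)=\sup_{a,b>0}\left\{-\ln Z-k(\xi\mu,a)-2k((1-\xi)\mu,b)\right\},\qquad Z=1-2e^{-a-b}+e^{-a-2b}.$$
We must therefore prove
$$J(\xi)>(2-\xi)C_*\qquad(0<\xi<1).\tag{12}$$

If $\mu=1$, take $a=\xi\epsilon^2$ and $b=\epsilon\sqrt{1-\xi}$, and let $\epsilon\to0$. This gives $J\ge2-\xi-(1-\xi)\ln(1-\xi)$, as required.

Let $\mu>1$. The choices $(a,b)=(\xi\mu,\lambda)$ and $(\lambda,(1-\xi)\mu)$ give $\liminf_{\xi\to0}J\ge2C_*$ and $\liminf_{\xi\to1}J\ge C_*$. Thus (12) will follow if $J$ is strictly concave.

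The supremum is a Legendre transform for Poisson counts $(n_{11},n_{10}+n_{01})$, conditioned on both copies being nonzero. The convex hull of their support is $\{x,y\ge0:\ x+y/2\ge1\}$, and $(\xi\mu,2(1-\xi)\mu)$ lies in its interior. So the maximizer exists, is unique, and depends smoothly on $\xi$. Put
$$x=e^a-1,\qquad y=e^{a+b}-1>x,\qquad W=1+x/y^2,$$
so that $Z=Wy^2/(1+y)^2$. Stationarity reads $\xi\mu Z=a$ and $(1-\xi)\mu Z=by/(1+y)$. It follows that $J'(\xi)=-\mu\ln W$, and that
$$\mu W=(1+y)\left[\frac{\ln(1+y)}y+\frac{\ln(1+x)}{y^2}\right].\tag{13}$$

Hold $W$ fixed, so that $x=(W-1)y^2$ and $0<y<1/(W-1)$. The derivative in $y$ of the right side of (13), multiplied by $y^3$, is
$$y^2-y\ln(1+y)-(y+2)\ln(1+x)+\frac{2(1+y)x}{1+x}.$$
As a function of $x\in[0,y]$, this first increases and then decreases. Its endpoint values are $y^2-y\ln(1+y)$ and $y^2+2y-2(1+y)\ln(1+y)$, both positive. So the right side of (13) is strictly increasing in $y$.

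Consequently $W$ determines $y$, then $x$, and then $\xi$. Being continuous and injective, $W(\xi)$ is strictly monotone. Finally,
$$0<W-1\le\frac{a(1+y)^2}{y^2}=\xi\mu W,$$
so $W\to1$ as $\xi\to0$, and $W$ is increasing. Hence $J$ is strictly concave. This proves (12) and Lemma 7. ∎

## VI. Stability of the 1RSB solution: pairs of frozen configurations

Let $P_V$ and $P_T$ be exchangeable couplings of $\nu_V$ with itself and of $\nu_T$ with itself. Suppose that they give the same law $\pi$ to the pair of colours $(X,X')$ on an edge. Let $I_V$, $I_T$ and $I_e$ be the mutual informations of $P_V$, $P_T$ and $\pi$. Let $\pi_{ss'}$ be the law of the two spins, and $I_s$ its mutual information.

The expected number of pairs of configurations with these statistics has exponential rate $2\Sigma+F$, where
$$F=LI_e-I_V-\tfrac LKI_T .$$

**Proposition 8.** *Eventually along the sequence, $\pi_{10}\ge\epsilon_0\alpha/K$ implies $F\le\max(0,-\Sigma)$.*

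Suppose to the contrary that $F>0$ and $F+\Sigma>0$ for a sequence of such couplings. We first show that the spins are almost independent. We then show that every positive contribution to $F$ is small compared with a negative one.

### A. The spins are almost independent

Write
$$F=Y+(L-1)I_s-\tfrac LKI_T,\qquad Y=L(I_e-I_s)-(I_V-I_s).\tag{14}$$
Given the spins, $\tilde\nu\otimes\tilde\nu$ is a product over edges. Superadditivity of relative entropy gives
$$I_V+2D(\nu_V\|\tilde\nu)=D(P_V\|\tilde\nu\otimes\tilde\nu)\ge I_s+L(I_e-I_s).$$
Hence $Y\lesssim\theta$ by (6).

In each copy independently, replace the spin vector of a matched test by a fresh sample of $\nu$. This produces a coupling of $\nu$ with itself, with mutual information at most $I_T$. Its single-site law is within $2\pi_m$ of $\pi_{ss'}$ in total variation. By (5), it satisfies the hypothesis of Lemma 7, and $L|I-I_s|\lesssim\theta$. With $\iota=I/H_0\in[0,1]$, we obtain
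$$F-H_0\left(R\Delta/C-\iota\right)\lesssim\theta.\tag{15}$$
By (7), $(F+\Sigma)/H_0\le R(\Delta/C-1)+1-\iota+o(1)$.

In case C the right side tends to $-\infty$. In cases A and B it is at most
$$-(R-1)(1-\iota)-cR\iota+o(1),$$
which is eventually negative if $\liminf R>1$. So we may assume that we are in case A or B, with $\limsup R\le1$. Then (15), Lemma 7 and $F>0$ give $I_s\lesssim\theta$.

From now on $\xi$ denotes the correlation of the original spins. Apply (8) with $\bar\rho$ in place of $\rho$. Since $I_s=o(\omega^2)$,
$$\xi^2=O(I_s)\lesssim\theta.\tag{16}$$
In particular all four $\pi_{ss'}$ are at least $\omega^2/2$.

### B. The test contribution

Define two functions of the colour, both centred under $\pi_0$:
$$\bar e=\frac{\mathbf 1_{\mathsf z}}{\bar\alpha}-1,\qquad e=\frac{\mathbf 1_{\mathsf z}}{\bar\alpha}-\frac{1-\mathbf 1_{\mathsf m}}{1-\pi_m}.$$
They are $O(\rho/\alpha)$ at $\mathsf z$ and $O(1)$ elsewhere, and $e(\mathsf m)=0$. Put
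$$f=1+\xi\frac{\bar\alpha}{\bar\rho}\,\bar e(X)\bar e(X'),\qquad h=1+\xi\frac{\bar\alpha}{\bar\rho}\,e(X)e(X').$$
Both are $1+O(|\xi|/\omega)$. The function $f$ is the density of $\pi_{ss'}$ relative to the product of its marginals, so $\mathbb E_\pi\ln f=I_s$.

Let $\bar P=\mathcal Z^{-1}(\nu_T\otimes\nu_T)\prod_ih(X_i,X_i')$, where $\mathcal Z$ normalizes. Then (14) becomes the identity
$$F=-\mathcal G+\tfrac LK\ln\mathcal Z+L\,\mathbb E_\pi\ln\frac fh+Y,\qquad\mathcal G=I_s+\tfrac LKD(P_T\|\bar P)\ge0.\tag{17}$$
We bound each of the last three terms by $o(\mathcal G)$.

By (9), $\mathcal Z=1+(1-\pi_m)^2\chi(v)$ with $v\sim\xi\rho/\alpha$. By (16), $K|v|\to0$. Thus (11) and Lemma 4(iii) give $\frac LK\ln\mathcal Z=o(\xi^2)=o(\mathcal G)$.

Let $\kappa$ be the sum of the $\ell^1$ distances from $\pi_0$ of the laws $\pi(X'\in\cdot\,|X=\mathsf m)$ and $\pi(X\in\cdot\,|X'=\mathsf m)$. Under $\bar P$, if one copy of the test is matched then the other has law $\nu_T$. The chain rule and Pinsker's inequality give $\frac LK\pi_m\kappa^2=O(\mathcal G)$. By (5) and $K\rho\lesssim1$,
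$$\rho\kappa\lesssim\sqrt{\mathcal G/\theta}.\tag{18}$$

Put $d=\bar e-e=(\pi_m-\mathbf 1_{\mathsf m})/(1-\pi_m)$. Then
$$f-h=\xi(\bar\alpha/\bar\rho)\,[d(X)\bar e(X')+e(X)d(X')].$$
Since $e$ and $\bar e$ are centred and $O(1/\alpha)$,
$$|\mathbb E_\pi(f-h)|=O(|\xi|\pi_m\kappa/\rho),\qquad\mathbb E_\pi|f-h|=O(|\xi|\pi_m/\rho).$$
Also $\ln(f/h)=(f-h)(1+O(|\xi|/\omega))$. Therefore
$$L\,\mathbb E_\pi\ln\frac fh\lesssim\theta|\xi|\left(\kappa+\frac{|\xi|}\omega\right)\lesssim\frac{\sqrt\theta}\omega\,\mathcal G,$$
which is $o(\mathcal G)$. We have shown that
$$0<F\le Y-(1-o(1))\mathcal G,\qquad\text{and hence}\qquad\mathcal G\lesssim\theta.\tag{19}$$

We need one more consequence of $\mathcal G$ being small. Fix a colour $\mathsf c$. Consider the event that the test is private in the first copy and its $\mathsf r$-edge has colour $\mathsf c$ in the second. Under $P_T$ it has probability $K\pi(\mathsf r,\mathsf c)$. Call its probability under $\bar P$ $K\bar\pi(\mathsf r,\mathsf c)$.

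On this event $\prod_ih=1+O(|\xi|/\rho+K|\xi|/\alpha)$. Moreover, relative entropy dominates the squared difference of the square roots of the probabilities of any event. Hence
$$\left|\frac{\bar\pi(\mathsf r,\mathsf c)}{\pi_0(\mathsf r)\pi_0(\mathsf c)}-1\right|\lesssim\frac{|\xi|}\omega,\qquad L\left(\sqrt{\pi(\mathsf r,\mathsf c)}-\sqrt{\bar\pi(\mathsf r,\mathsf c)}\right)^2\le\mathcal G.\tag{20}$$
The same holds with the copies exchanged.

### C. The variable contribution

Fix $(s,s')$. Let $g$ be the density of $\pi(\cdot|s,s')$ relative to $\pi_0(\cdot|s)\otimes\pi_0(\cdot|s')$, and put
$$\Psi_{ss'}(\tau)=\mathbb E\prod_{a=1}^L\left[1+\tau(g(X_a,X_a')-1)\right],$$
the expectation being under $\nu_V(\cdot|s)\otimes\nu_V(\cdot|s')$. Then $\Psi_{ss'}(0)=1$ and $\Psi_{ss'}'(0)=0$. Applying (1) given the spins,
$$Y\le\sum_{s,s'}\pi_{ss'}\ln\Psi_{ss'}(1)\le\sum_{s,s'}\pi_{ss'}\max_{[0,1]}|\Psi_{ss'}''|.\tag{21}$$
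The term $(0,0)$ vanishes. For $(1,1)$ define
$$x_{\mathsf r}=\sum_{\mathsf c}\beta_{\mathsf c}\left(|g(\mathsf r,\mathsf c)-1|+|g(\mathsf c,\mathsf r)-1|\right).$$
For $(1,0)$ define $x_{\mathsf r}=|g(\mathsf r,\mathsf z)-1|$, and treat $(0,1)$ symmetrically. In each case define $x_{\mathsf m}$ in the same way, with $\mathsf m$ in place of $\mathsf r$.

Up to exchanging the copies, each summand of $x_{\mathsf r}$ equals $|\pi(\mathsf r,\mathsf c)-f\pi_0(\mathsf r)\pi_0(\mathsf c)|/(\pi_{ss'}\beta_{\mathsf r})$, and likewise for $\mathsf m$. Thus (16) and (18)–(20) give
$$x_{\mathsf r}\lesssim\frac{|\xi|}\omega+\sqrt{\frac{\mathcal G}{Lp\,\omega^2}}+\frac{\mathcal G}{Lp\,\omega^2}\lesssim\frac{\sqrt{\mathcal G}}\omega,\qquad\pi_{ss'}x_{\mathsf m}=O(\rho\kappa+|\xi|)\lesssim\sqrt{\frac{\mathcal G}\theta}.$$
Put $\zeta=x_{\mathsf r}+\theta x_{\mathsf m}$ and $\sigma=x_{\mathsf r}+x_{\mathsf m}$, so that $\theta\sigma\le\zeta\le\sigma$. As $\sqrt\theta\le\omega$, we obtain
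$$\zeta\lesssim\sqrt{\mathcal G}/\omega,\qquad\pi_{ss'}\sigma\lesssim\sqrt{\mathcal G/\theta}.\tag{22}$$
By (19), $\ell^j\zeta\to0$ for every $j$. We claim that
$$\max_{[0,1]}|\Psi_{ss'}''|\lesssim\theta\sigma\zeta.\tag{23}$$

Introduce the signed measures $\mathsf P=p\delta_{\mathsf r}+u\delta_{\mathsf b}$, $\mathsf B=\delta_{\mathsf b}$ and $\mathsf D=\delta_{\mathsf m}-\delta_{\mathsf r}$. The definition of $\nu^1$ reads
$$(1-\theta)\nu^1=\mathsf P^{\otimes L}-\theta\,\mathsf B^{\otimes L}+\frac{\ell\theta}L\sum_{a=1}^L\mathsf B^{\otimes(a-1)}\otimes\mathsf D\otimes\mathsf B^{\otimes(L-a)}.\tag{24}$$
Take $(s,s')=(1,1)$ and write $[\mathsf{UV}]=(\mathsf U\otimes\mathsf V)(g-1)$. The function $g-1$ has mean zero under $\beta\otimes\beta$, and $\beta=(1-\beta_{\mathsf m})\mathsf P+\beta_{\mathsf m}\delta_{\mathsf m}$. Hence
$$(1-\beta_{\mathsf m})^2|[\mathsf{PP}]|\le\beta_{\mathsf m}x_{\mathsf m},\qquad\beta_{\mathsf b}^2|[\mathsf{BB}]|\le\beta_{\mathsf r}x_{\mathsf r}+\beta_{\mathsf m}x_{\mathsf m}.$$
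Recall that $1/\beta_{\mathsf b}\lesssim1$ and $L\beta_{\mathsf r}\ge L\beta_{\mathsf m}\ge\theta$. For $\mathsf U,\mathsf V\in\{\mathsf P,\mathsf B\}$ it follows that
$$L|[\mathsf{PP}]|\lesssim\theta\sigma,\qquad L|[\mathsf{UV}]|\lesssim\zeta,\qquad|[\mathsf{DU}]|+|[\mathsf{UD}]|\lesssim\sigma,\qquad\frac\theta L|[\mathsf{DD}]|\lesssim\sigma.$$

Insert (24) in both copies, noting that $\mathsf D$ annihilates constants. Then $(1-\theta)^2\Psi_{11}$ equals $(1+\tau[\mathsf{PP}])^L$ plus boundedly many further terms. Up to symmetry and coefficients of size at most $\ell^2$, these are
$$\theta(1+\tau[\mathsf{UV}])^L,\qquad\theta\tau[\mathsf{DU}](1+\tau[\mathsf{BU}])^{L-1},$$
$$\frac{\theta^2}L\tau[\mathsf{DD}](1+\tau[\mathsf{BB}])^{L-1},\qquad\theta^2\tau^2[\mathsf{DB}][\mathsf{BD}](1+\tau[\mathsf{BB}])^{L-2}.$$
All the powers are bounded, since $\ell^j\zeta\to0$. The second derivatives of the five kinds of term are, in order,
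$$\lesssim\theta^2\sigma^2,\qquad\lesssim\theta\zeta^2,\qquad\lesssim\theta\sigma\zeta,\qquad\lesssim\theta\sigma\zeta,\qquad\lesssim\theta^2\sigma^2.$$
Each is $\lesssim\theta\sigma\zeta$. For $(1,0)$ and $(0,1)$, equation (24) is used in one copy only. Only the first three kinds of term occur, with the same bounds. This proves (23).

Combining (21)–(23) gives $Y\lesssim(\sqrt\theta/\omega)\,\mathcal G$, so $Y\le o(\mathcal G)$. This contradicts (19) and proves Proposition 8. ∎

## VII. Minimal hyper vertex cover: proof of the theorems

Discard finitely many pairs $(K,L)$ so that the following hold for every admissible $q$: the conclusions of Lemmas 5 and 6 and of Proposition 8, the inequality $w<1$, and, by (7), $|\Sigma-H_0(1-R)|<\eta H_0$. Fix a remaining pair. Asymptotics now refer to $N\to\infty$.

If $L<L_*$, Moore's theorem gives $A_{\min}=N/K$ with probability tending to one. Proposition 3 then forces $\Lambda(x)=0$ for $x\ge1/K$. This proves Theorem 2 in that case and shows that $\rho_{cov}\le1/K$.

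Let $L>L_*$. For admissible $q$, let $\mathcal N$ count the good configurations. By Lemma 5, $\mathbb E\mathcal N=e^{N\Sigma+o(N)}$. By Lemma 6, distinct good configurations have $\pi_{10}\ge\epsilon_0\alpha/K$. There are polynomially many joint profiles, and their limit points are couplings to which Proposition 8 applies. Therefore
$$\mathbb E\mathcal N^2\le\mathbb E\mathcal N+e^{N\max(2\Sigma,\Sigma)+o(N)}.$$
Use $\mathbb P(\mathcal N>0)\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2$ and the first part of Lemma 6. For every $x>\rho_{fr}(q)$,
$$\liminf_N\frac1N\ln\mathbb P(A_{\min}\le xN)\ge\min(0,\Sigma(q))\ge\Lambda(\rho_{fr}(q)).\tag{25}$$
The last inequality comes from (2).

By (3), $R\to0$ as $q\to0$, and $R\to L/L_*>1$ as $q\to1$. Let $q_0$ be the largest solution of $R=1-\eta$. Every $q\in[q_0,1)$ is admissible, and $\Sigma(q_0)>0$. Also $\rho_{fr}(q)\to1/K$ as $q\to1$.

Let $1/K<x'<x$. If $x'\ge\rho_{fr}(q_0)$, apply (25) with $q_0$. Otherwise $x'=\rho_{fr}(q)$ for some admissible $q$, by continuity, and we apply (25) with that $q$. In both cases the left side of (25) is finite and at least $\Lambda(x')$. By Proposition 3, $\Lambda$ is then finite on $(1/K,\infty)$. Being concave, it is continuous there. Letting $x'\uparrow x$ and using Proposition 3 again proves Theorem 2.

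The same argument shows that
$$\Lambda(\rho_{fr}(q))=\min(0,\Sigma(q))$$
for admissible $q$ with $\rho_{fr}(q)>1/K$. This identifies the rate with the negative branch of the complexity.

For Theorem 1, first take $w=(1-q^{K-1})^L/(K-1)$ and let $q\to1$. Since $(1-q^K)/(1-q^{K-1})\to K/(K-1)$,
$$\Phi(w,q)-\tfrac1K\ln w\longrightarrow H(1/K)\,(1-L/L_*).$$
Thus $\rho_{cov}\ge1/K$ for every $L$, with strict inequality if $L>L_*$.

If $x<\rho_{cov}$, Proposition 3 shows that $\mathbb P(A_{\min}\le xN)\to0$. If $x>\rho_{cov}$, Theorem 2 shows that this probability is $e^{-o(N)}$. Switching two edges changes $A_{\min}$ by at most two, so Azuma's inequality gives
$$\mathbb P(|A_{\min}-\mathbb EA_{\min}|\ge\epsilon N)\le2e^{-c\epsilon^2N}.$$
Hence $\mathbb EA_{\min}\le xN+o(N)$ for every $x>\rho_{cov}$, and Theorem 1 follows. ∎

## VIII. Discussion and conclusion

For $K\ge3$, further steps of replica symmetry breaking can change the minimal density at only finitely many points of the phase diagram. By [7,8] the same holds for $K=2$. For every sufficiently large $K$, the minimal density equals $1/K$ below $L_*$ and takes the nontrivial 1RSB value at every larger degree.

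The proof rests on the smallness of $\theta/\omega^2$, which compares the frequency of free variables with the squared variance of a spin. For $K=2$ this ratio is not small, and Theorem 2 makes no claim about graphs.

Our compactness arguments do not identify the exceptional pairs. The stability analysis of [1] suggests which they should be, and [8,10] settle the corresponding question for graphs. We have also not treated finite chemical potential or the finer fluctuations of $A_{\min}$.
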